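# NORMALIZED CONVERGENCE OF APPROXIMATE SOLUTIONS OF CONVEX STOCHASTIC PROGRAMS WITHOUT LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper studies the empirical $\varepsilon$-optimal sets of a convex stochastic program on a convex body in $R^n$, $n\ge2$. The values of the objective are assumed to have bounded central moments of order $p>1$, and no modulus of continuity is required. For a sample of size $s$, the sets converge in the Hausdorff distance with the rate $s^{-\gamma}$, where
$$\gamma=\min\Big\{\frac12,\ \frac{2(p-1)}{2p+n-1}\Big\}.$$
No larger exponent is valid for the whole class. Thus the rate $1/\sqrt s$ is guaranteed exactly when $p\ge(n+3)/2$. For $p>2$, a necessary and sufficient condition is found for an individual program to have this rate.

## CONTENTS

1. Introduction
2. Definitions, deviation inequalities
3. The statistical method for convex programs
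4. The rate of convergence, a criterion
5. Sharpness of the results

References

## 1. Introduction.

Ermoliev and Norkin [6, Theorem 4.14] proved that the empirical optimal values of a stochastic program converge with the rate $1/\sqrt s$. For convex programs they obtained the same rate for the sets of $\varepsilon$-optimal solutions. They assume that the objective has a square integrable Lipschitz constant, and they derive both rates from a limit theorem in the uniform norm.

We determine what happens to convex programs on a convex body in $R^n$, $n\ge2$, when this assumption is replaced by a bound on the $p$-th central moment at each point. The empirical objective may then fail to converge uniformly. The main result, Theorem 4.12, has three parts.

1. For $p>2$, the optimal values and the deviation of the empirical set from the true set keep the rate $1/\sqrt s$ in every dimension.
2. For $p>1$, the Hausdorff distance has the rate $s^{-\gamma}$ given in the Foreword. For bounded variances this is $s^{-2/(n+3)}$.
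3. For $p>2$ and each exponent in $(0,1/2]$, a condition on a single observation is necessary and sufficient for the corresponding Hausdorff rate.

The first two parts follow from finite-sample inequalities. Section 5 shows that the inequality for the Hausdorff distance is sharp up to constants depending on $n$ and $p$, and that the criterion fails for $p=2$. Corollary 4.13 contains the two rates of [6] for convex programs as a special case. Nonconvex programs and sets of exact solutions are not treated.

## 2. Definitions, deviation inequalities

**Definition 2.1** [6]. Let $\nu_s\to+\infty$. Nonnegative random variables $\xi_s$ converge to zero in the normalized sense with the rate $1/\nu_s$ (briefly, *have the rate* $1/\nu_s$) if, for some distribution function $H$ and all $t$,
$$\liminf_{s\to\infty}P\{\nu_s\xi_s<t\}\ge H(t).$$

An equivalent requirement is $\lim_{t\to\infty}\limsup_{s\to\infty}P\{\nu_s\xi_s>t\}=0$.

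Fix a norm $\|\cdot\|$ on $R^n$. For sets $K,Y$ put
$$\Delta(K,Y)=\sup_{x\in K}\inf_{y\in Y}\|x-y\|,\qquad \rho_H(K,Y)=\max\{\Delta(K,Y),\Delta(Y,K)\},$$
with $\Delta(K,\emptyset)=+\infty$. For a random variable $Z$, we write $\|Z\|_p$ for its $L_p$-norm and $\bar Z_s$ for the mean of independent copies $Z_1,\dots,Z_s$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and $p$ and may change from line to line.

The following inequalities are known.

**Lemma 2.2.** Let $\tau>0$.

1) (von Bahr and Esseen [2].) For $1<p\le2$,
$$P\{|\bar Z_s-EZ|\ge\tau\}\le2s^{1-p}\tau^{-p}E|Z-EZ|^p.$$

2) (Fuk and Nagaev, see [11].) For $p>2$,
$$P\{|\bar Z_s-EZ|\ge\tau\}\le2\exp(-cs\tau^2/\mathrm{Var}\,Z)+Cs^{1-p}\tau^{-p}E|Z-EZ|^p.$$

3) (Bernstein.) If $0\le Z\le z$, then
$$P\{\bar Z_s-EZ\ge\tau\}\le\exp(-s\tau^2/(4EZ^2))+\exp(-s\tau/(2z)).$$

4) If $Z\ge0$ and $1<q\le2$, then
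$$P\{\bar Z_s\le EZ-\tau\}\le\exp\big(-s(\tau/(2\|Z\|_q))^{q/(q-1)}\big).$$

**Proof** of 4). Since $e^{-z}\le1-z+z^q$ for $z\ge0$, the probability is at most $\exp(-s(a\tau-a^qEZ^q))$ for every $a>0$. Take $a^{q-1}=\tau/(2EZ^q)$. ■

The next lemma is a variant of the Fuk–Nagaev truncation argument.

**Lemma 2.3.** Let $p>2$, $Z\ge0$, $\tau>0$, and $\pi=s^{1-p}\tau^{-p}EZ^p$. For every positive integer $\ell$,
$$P\Big\{\bar Z_s-EZ>\tau,\ \max_kZ_k\le\frac{s\tau}{2\ell}\Big\}\le\exp\Big(-\frac{s\tau^2}{16EZ^2}\Big)+C_{p,\ell}\,\pi^{\ell/2}.$$

**Proof.** Assume $\pi>0$ and put $z=s\tau\pi^{1/(2p)}$. Then $sP\{Z>z\}\le\pi^{1/2}$. Hence the probability that at least $\ell$ of the $Z_k$ exceed $z$ is at most $\pi^{\ell/2}$.

Suppose that fewer than $\ell$ exceed $z$ and that the event in the lemma occurs. These terms contribute at most $\tau/2$ to $\bar Z_s$, so $Z'=Z1_{\{Z\le z\}}$ satisfies $\bar Z'_s-EZ'>\tau/2$. Apply Lemma 2.2(3) and the inequality $\exp(-\pi^{-1/(2p)}/4)\le C_{p,\ell}\pi^{\ell/2}$. ■

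## 3. The statistical method for convex programs

Let $X\subset R^n$, $n\ge2$, be a compact convex set with nonempty interior. Throughout the paper $f(\cdot,\theta)$ is finite and convex on $X$ for every $\theta$, and $f(x,\cdot)$ is integrable for every $x$. Given independent observations $\theta_1,\theta_2,\dots$, put
$$F(x)=Ef(x,\theta),\qquad F_s(x)=\frac1s\sum_{k=1}^sf(x,\theta_k).$$
These functions have affine minorants, so their infima $F^*$ and $F_s^*$ on $X$ are finite. For a fixed $\varepsilon>0$ let
$$K=\{x\in X\mid F(x)\le F^*+\varepsilon\},\qquad K_s=\{x\in X\mid F_s(x)\le F_s^*+\varepsilon\},\qquad\rho_s=\rho_H(K_s,K).$$
In [6] these sets are denoted by $X_\varepsilon^*$ and $X^*_{\varepsilon s}$. Let $D$ be the diameter of $K$.

We compare two assumptions. The first is assumption C of [6].

**L.** $|f(x,\theta)-f(y,\theta)|\le L(\theta)\|x-y\|$ on $X$, where $EL^2<\infty$, and $Ef^2(x,\theta)<\infty$ for some $x$.

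**M$_p$.** For some $p>1$ and $\sigma\ge\varepsilon$, we have $E|f(x,\theta)-F(x)|^p\le\sigma^p$ for all $x\in X$.

The inequality $\sigma\ge\varepsilon$ can always be arranged by increasing $\sigma$.

Under L, the sequence $\sqrt s(F_s-F)$ converges in distribution in $C(X)$ [8]. The stability theory of $\varepsilon$-optimal sets ([6, Theorem 3.11], Attouch and Wets [1], Römisch and Wets [14]) converts such uniform estimates into bounds for $\rho_s$. Oliveira and Thompson [13] admit heavy tails under a Hölder condition. Nguyen, Westerhout and Guo [12] dispense with continuity but still need a uniform bound on $F_s-F$. Carmon, Livni and Yehudayoff [4] and Liu and Tong [10] avoid uniform convergence for convex programs. They bound the error of empirical minimizers under Lipschitz conditions or moment conditions on subgradients. We know of no earlier sharp rate for $\rho_s$ under M$_p$, and no earlier necessary and sufficient condition.

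Uniform estimates are unavailable under M$_p$, as the following version of a construction of Feldman [7] shows. Take infinitely many disjoint caps of the unit disc. For each cap take the positive part of an affine function that vanishes on its base and equals 1 at its top. Let $f$ be the sum of these functions, each included independently with probability $1/2$. Then $0\le f\le1$, but $\sup|F_s-F|\ge1/2$ a.s. for every $s$.

Our criterion measures the effect of one observation taken with weight $1/r$. For real $r>0$ define
$$Y_r(\theta)=\Big\{x\in\operatorname{int}K\ \Big|\ F(x)+\frac{f(x,\theta)-F^*}{r}<F^*+\varepsilon\Big\},\qquad J_r(\theta)=\Delta(K,Y_r(\theta)).$$
The set $Y_r$ is open and convex. It increases with $r$, because $F\le F^*+\varepsilon$ on $K$. Hence $J_r$ is nonincreasing in $r$.

**Lemma 3.4.** The quantities $F_s^*$, $\Delta(K_s,K)$, $\Delta(K,K_s)$ and $J_r$ are measurable.

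**Proof.** A convex function is continuous on $\operatorname{int}X$. Its upper limit along a segment ending at a boundary point does not exceed its value at that point. Hence $F_s^*$ is the infimum over the rational points of $\operatorname{int}X$. For the same reason, the open set $\{x\in\operatorname{int}X\mid F_s(x)<F_s^*+\varepsilon\}$ is dense in $K_s$. All the suprema and infima defining the distances can therefore be taken over countable sets. ■

In the proofs we subtract a constant from $f$ so that $F^*=0$, and we use the following coordinates. Distances between sets are still measured in the original norm.

**Lemma 3.5.** There are affine coordinates, with Euclidean norm $|\cdot|$ and unit ball $B$, in which
$$\sqrt n\,B\subset\{x\in X\mid F(x)\le\varepsilon/2\},\qquad K\subset RB,\qquad R=16n^{3/2}.$$

**Proof.** Choose $x_1$ with $F(x_1)\le\varepsilon/4$. The set $K$ has interior points, since it contains a sufficiently small homothetic image, with centre $x_1$, of a simplex in $X$. By John's theorem [9] there are a point $x_0$ and a centred ellipsoid $\mathcal E$ with $x_0+\mathcal E\subset\operatorname{cl}K\subset x_0+n\mathcal E$. In particular $x_0+\mathcal E/2\subset K$.

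Put $o=x_0/4+3x_1/4$. By convexity $F\le7\varepsilon/16$ on $o+\mathcal E/8$. Also $K\subset o+2n\mathcal E$. Take $o$ as the origin and let $\mathcal E/8=\sqrt n\,B$. ■

Fix $d>0$ such that $\{x:\|x\|\le d\}\subset K$. Convexity gives
$$\varepsilon-F(w)\ge\lambda\varepsilon/2\qquad\text{for }w\in(1-\lambda)K,\ 0<\lambda<1.\tag{1}$$

**Lemma 3.6.** Let $Y$ be convex and $0<\lambda\le1$.

1) If $Y\subset(1+\lambda)K$, then $\Delta(Y,K)\le\lambda D$. If $Y$ contains a dense subset of $(1-\lambda)K$, then $\Delta(K,Y)\le\lambda D$.

2) If $Y$ misses a point $w\in(1-\lambda)K$, then $\Delta(K,Y)\ge\lambda d$.

**Proof.** Statement 1) holds because $0\in K$. For 2), assume $Y\ne\emptyset$. Take a linear functional $l$ of norm 1 with $l\le l(w)$ on $Y$, and a vector $e$ with $\|e\|=l(e)=1$. The point $w+\lambda de$ belongs to $K$ and lies at distance at least $\lambda d$ from $Y$. ■

Put
$$X_0=X\cap2RB,\qquad A=4R+2,\qquad V=\{0,\pm\sqrt n\,e_1,\dots,\pm\sqrt n\,e_n\}.$$
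For a function $\phi$ let $U(\phi)=\max_V|\phi|$. The random variable $U=U(f(\cdot,\theta))$ satisfies $\|U\|_p\le C\sigma$ under M$_p$.

For $x\in X_0$ and $0\le a\le1$, call $y$ an *$a$-approximant* of $x$ if $|y-(1-a)x|\le a/3$. Every approximant lies in $X_0$. For $a>0$, let $\Gamma_a$ be the intersection of $X_0$ with the cubic lattice of mesh $a/(2\sqrt n)$. Then $|\Gamma_a|\le Ca^{-n}$, and $\Gamma_a$ contains an $a$-approximant of every point of $X_0$.

**Lemma 3.7.** Let $\phi$ be finite and convex on $X$. Then $\phi\ge-(A-1)U(\phi)$ on $X_0$. If $y$ is an $a$-approximant and $y'$ an $a'$-approximant of the same point, with $a>0$ and $a'\le a/2$, then
$$\phi(y)\le\phi(y')+AaU(\phi),\qquad F(y)\le F(y')+a\varepsilon/2.$$

**Proof.** Since $B\subset\operatorname{conv}V$, we have $\phi\le U(\phi)$ on $B$. For $x\neq0$ the origin lies between $x$ and $-x/|x|$. Hence
$$\phi(x)\ge(1+|x|)\phi(0)-|x|U(\phi),$$
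which gives the first statement.

Put $t=(a-a')/(1-a')$, so that $a/2\le t\le a$ and $(1-t)(1-a')=1-a$. Then $|y-(1-t)y'|\le(a+a')/3\le t$. Thus $y=(1-t)y'+tz$ with $z\in B$. Now use convexity, together with the first statement for $\phi$, and with $F(y')\ge0$, $F(z)\le\varepsilon/2$ for $F$. ■

For $0<\lambda\le1$ denote
$$u=\frac{\sqrt s\,\lambda\varepsilon}{\sigma},\qquad\Pi=s^{1-p}\Big(\frac{\sigma}{\lambda\varepsilon}\Big)^p,\qquad Q=\begin{cases}e^{-cu^2}+\Pi,&p>2,\\ \lambda^{-1/2}\Pi,&1<p\le2.\end{cases}$$
For $p>2$ let $\beta=\min\{1,p-2\}/2$.

The next theorem replaces uniform convergence. It allows a larger error where $F$ is steep, since such an error displaces a level set only slightly. The proof uses chaining [5]. The idea of exploiting lower tails of nonnegative quantities supplied by convexity appears in [4], for Bregman divergences. Here every link of a chain is made nonnegative. Its variance can then be bounded through its mean, which removes the logarithmic loss of a union bound.

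**Theorem 3.8.** Assume M$_p$ and let $0<\lambda\le1/2$. Let $W\subset X_0$ have at most $C_0\lambda^{-n}$ points, where $C_0$ depends only on $n$. Let a function $G$ on $W$ satisfy
$$G(w)\ge g(w):=\lambda\varepsilon+\big(F(w)-F((1-\lambda)w)\big)_+.$$
Then

1) $P\{\exists w\in W:F_s(w)<F(w)-G(w)/6\}\le CQ$.

2) If $p>2$ and $W\subset K$, then for some $c_1=c_1(n,p)>0$,
$$P\{\exists w\in W:F_s(w)>F(w)+G(w)/6\}\le Ce^{-cu^2}+C\lambda^{-\beta}\Pi+sP\{\exists w\in W:f(w,\theta)>c_1sG(w)\}.$$

**Proof.** Put $k(w)=G(w)/(\lambda\varepsilon)\ge1$. Convexity along a ray gives
$$F(w)-F((1-a)w)\le\frac a\lambda\big(F(w)-F((1-\lambda)w)\big),\qquad\lambda\le a\le1.\tag{2}$$

*The case $p\le2$.* We may assume $\Pi\le\lambda^{1/2}$. By Lemma 3.7, $Z=f(w,\theta)+AU$ is nonnegative. By (2) with $a=1$,
$$\|Z\|_p\le F(w)+C\sigma\le C\sigma k(w).$$
Apply Lemma 2.2(4) to $Z$ with $\tau=G(w)/12$, and Lemma 2.2(1) to $AU$ with $\tau=\lambda\varepsilon/12$. The probability in 1) is then at most
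$$C\lambda^{-n}\exp(-c\Pi^{-1/(p-1)})+C\Pi.$$
This is at most $C\Pi$, because $\lambda^{-n}\le\Pi^{-2n}$.

From now on $p>2$. We may assume $u\ge1$. Then $s\ge\lambda^{-2}$, and
$$\Pi=u^{-p}s^{1-p/2}\le\lambda^{p-2}.\tag{3}$$

*Chains.* Put $\eta=\beta/(2n+p)$ and $t_j=2^{-j}$. Let $m\ge0$ be the largest integer with $2^m\le\lambda^{-\eta}$; in particular $t_m\ge\lambda$. For $w\in W$ set $y_0=0$ and $y_{m+1}=w$. For $1\le j\le m$ choose a $t_j$-approximant $y_j\in\Gamma_{t_j}$ of $w$. Note that $y_0$ is a 1-approximant and $y_{m+1}$ a 0-approximant of $w$. By Lemma 3.7 the *links*
$$Z^{(j)}=f(y_{j+1},\theta)-f(y_j,\theta)+At_jU,\qquad0\le j\le m,$$
are nonnegative. Moreover
$$f(w,\theta)=T+\sum_{j=0}^mZ^{(j)},\qquad T=f(0,\theta)-AU\sum_{j=0}^mt_j.\tag{4}$$
The variable $T$ does not depend on $w$, and $\|T\|_p\le C\sigma$. By Lemma 2.2(2),
$$P\{|\bar T_s-ET|>\lambda\varepsilon/18\}\le CQ.\tag{5}$$

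We identify a link of level $j$ with the pair $(y_j,y_{j+1})$. There are at most $C4^{nj}$ links of level $j<m$, and $|W|\le C2^{nm/\eta}$ links of level $m$.

*Moments of a link.* Let $a=\min\{1,2t_j\}$. Lemma 3.7 gives
$$F(y_{j+1})\le F(w)+t_j\varepsilon,\qquad F(y_j)\ge F((1-a)w)-t_j\varepsilon.$$
The first inequality is trivial for $j=m$, and the second for $j=0$. Together with (2) they yield
$$EZ^{(j)}\le2t_jg(w)/\lambda+At_jEU\le Ct_j\sigma k(w).$$

For a link $Z$, let $k_Z$ be the least value of $k(w)$ among the points whose chains contain it. Since $Z\ge0$, we have $\|Z-EZ\|_1\le2EZ\le Ct_j\sigma k_Z$. Also $\|Z-EZ\|_p\le C\sigma$. With $\alpha=(p-2)/(2p-2)$, Hölder's inequality gives
$$\|Z\|_2\le EZ+\|Z-EZ\|_1^{\alpha}\,\|Z-EZ\|_p^{1-\alpha}\le C\sigma2^{-\alpha j}k_Z.\tag{6}$$

Put $a_m=1/18$ and $a_j=c2^{-\alpha j/2}$ for $j<m$, with $c$ so small that $\sum_{j<m}a_j\le1/18$. Assign to a link of level $j$ the threshold $\tau_Z=a_j\lambda\varepsilon k_Z$. Along the chain of $w$ the thresholds add up to at most $G(w)/9$. By (4) and (5), it remains to bound the probability that some link deviates from its mean by more than its threshold.

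By (6), $s\tau_Z^2/EZ^2\ge cu^22^{\alpha j}$. Since $u\ge1$, for each constant $c'=c'(n,p)>0$ we have
$$\sum_Z\exp(-c's\tau_Z^2/EZ^2)\le C\sum_{j\ge0}2^{Cj}\exp(-cu^22^{\alpha j})\le Ce^{-cu^2}.\tag{7}$$

*Lower deviations.* Lemma 2.2(4) with $q=2$, together with (7), proves 1).

*Upper deviations.* For levels $j<m$ use Lemma 2.2(2). The exponential terms are covered by (7). The other terms add up to at most
$$C\sum_{j<m}4^{nj}2^{pj}\,\Pi\le C\lambda^{-\beta}\Pi.$$

For a link $Z$ of level $m$ we have $\tau_Z=G(w)/18$. Both $w$ and $y_m$ lie in $K$, so $\|Z\|_p\le C\sigma$. Apply Lemma 2.3 with $\ell=\lceil2+2n/(p-2)\rceil$. The exponential terms are again covered by (7). By (3), the other terms add up to at most $C\lambda^{-n}\Pi^{\ell/2}\le C\Pi$.

There remains the event that $Z(\theta_i)>sG(w)/(36\ell)$ for some $i\le s$ and some link of level $m$. By Lemma 3.7, $Z\le f(w,\theta)+2AU$. So on this event either $f(w,\theta_i)>sG(w)/(72\ell)$ for some $i$ and $w$, or $2AU(\theta_i)>s\lambda\varepsilon/(72\ell)$ for some $i$. The second possibility has probability at most $C\Pi$ by Markov's inequality. This proves 2) with $c_1=1/(72\ell)$. ■

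## 4. The rate of convergence, a criterion

We begin with the optimal value and the deviation of $K_s$ from $K$. Apart from finitely many fixed points, these require only lower bounds on $F_s$.

**Theorem 4.9.** Under M$_p$, for all $s\ge1$ and $0<\lambda\le1$,
$$P\{|F_s^*-F^*|>\lambda\varepsilon\ \text{ or }\ \Delta(K_s,K)>\lambda D\}\le CQ.$$

**Proof.** Put $A'=A+4$ and $b=8(A'+3)$, and suppose first that $\lambda\le1/b$. Choose $\bar x$ with $F(\bar x)\le\lambda\varepsilon$. By Theorem 3.8(1) and Lemma 2.2, outside an event of probability at most $CQ$,
$$F_s\ge F-g\ \text{ on }\Gamma_\lambda,\qquad|F_s-F|\le\lambda\varepsilon\ \text{ on }V\cup\{\bar x\}.$$
Assume these inequalities. Then $U(F_s)\le\varepsilon$ and $F_s^*\le2\lambda\varepsilon$.

Let $x\in X_0$, and let $w\in\Gamma_\lambda$ be a $\lambda$-approximant of $x$. The point $(1-\lambda)w$ is a $(2\lambda-\lambda^2)$-approximant of $x$. Lemma 3.7 gives
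$$F_s(x)\ge F_s(w)-A\lambda\varepsilon,\qquad F((1-4\lambda)x)\le F((1-\lambda)w)+2\lambda\varepsilon.$$
Also $F((1-\lambda)w)\le F(w)+\lambda\varepsilon/2$, and hence
$$F_s(w)\ge\min\{F(w),F((1-\lambda)w)\}-\lambda\varepsilon\ge F((1-\lambda)w)-2\lambda\varepsilon.$$
Combining these inequalities, we get
$$F_s(x)\ge F((1-4\lambda)x)-A'\lambda\varepsilon,\qquad x\in X_0.\tag{8}$$

Let $N$ be the Minkowski functional of $K$. Suppose $x\in X$ and $N(x)\ge1+b\lambda$. Take $z\in[0,x]$ with $N(z)=1+b\lambda$; then $z\in X_0$. The point $z'=(1-4\lambda)z$ satisfies $N(z')\ge1+b\lambda/2$. Therefore $z'/(1+b\lambda/4)$ lies in $X\setminus K$, where $F>\varepsilon$. Since $F(0)\le\varepsilon/2$, convexity gives
$$F(z')\ge(1+b\lambda/4)\varepsilon-(b\lambda/4)\,\varepsilon/2=\varepsilon+b\lambda\varepsilon/8.$$
By (8), $F_s(z)\ge\varepsilon+3\lambda\varepsilon>F_s(0)$. Using convexity of $F_s$, we obtain
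$$F_s(x)\ge F_s(z)>F_s^*+\varepsilon.$$

Consequently $K_s\subset(1+b\lambda)K$. In particular $K_s\subset X_0$, so (8) gives $F_s^*\ge-A'\lambda\varepsilon$. To finish, use Lemma 3.6(1) and replace $\lambda$ by $\lambda/b$. ■

For the opposite deviation we use the theorem of Bronshtein and Ivanov [3]. It states that, for $0<\delta\le1$, a compact convex subset of $RB$ lies within Euclidean Hausdorff distance $\delta$ of a polytope with at most $C(n,R)\,\delta^{-(n-1)/2}$ vertices.

**Theorem 4.10.** Under M$_p$, for all $s\ge1$ and $0<\lambda\le1$,
$$P\{\rho_s>\lambda D\}\le C\exp\Big(-\frac{cs\lambda^2\varepsilon^2}{\sigma^2}\Big)+\frac{C\sigma^p}{s^{p-1}\varepsilon^p\lambda^{p+(n-1)/2}}.\tag{9}$$
If $p>2$, then also
$$P\{\rho_s>\lambda D\}\le Ce^{-cu^2}+C\lambda^{-\beta}\Pi+sP\{J_{cs}\ge\lambda d/2\}.\tag{10}$$

**Proof.** Put $\mu=\lambda/2$. Apply the theorem of [3] to $\operatorname{cl}K$ with $\delta=\mu/3$, and move each vertex into $K$ by at most $2\mu/3$. We obtain at most $C\mu^{-(n-1)/2}$ points $v_i\in K$ whose convex hull $\Sigma$ satisfies
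$$K\subset\Sigma+\mu B\subset\Sigma+\mu K.$$
A comparison of support functions gives $(1-\mu)K\subset\Sigma$.

Let $W$ consist of the points $w=(1-\mu)v_i$, and put $G(w)=3(\varepsilon-F(w))$. By convexity,
$$F(w)-F((1-\mu)w)\le(1-\mu)(F(v_i)-F(w))\le\varepsilon-F(w).$$
Together with (1), this shows that $W$ and $G$ satisfy the assumptions of Theorem 3.8 with $\mu$ in place of $\lambda$.

By Theorem 4.9, outside an event of probability at most $CQ$ we have $F_s^*\ge-\mu\varepsilon/4$ and $\Delta(K_s,K)\le\lambda D$. Suppose in addition that
$$F_s\le F+G/6\quad\text{on }W.\tag{11}$$
Then for $w\in W$, by (1),
$$F_s(w)\le\varepsilon-\tfrac12(\varepsilon-F(w))\le\varepsilon-\mu\varepsilon/4\le F_s^*+\varepsilon.$$
The convex set $K_s$ thus contains $W$, and hence $(1-\mu)^2K\supset(1-\lambda)K$. So $\rho_s\le\lambda D$.

It remains to estimate the probability that (11) fails. For $p\le2$ it is at most $C|W|\Pi$ by Lemma 2.2(1), and (9) follows.

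For $p>2$ use Theorem 3.8(2). Its last term is at most $C|W|\Pi$ by Markov's inequality. This gives (9), since $\beta\le(n-1)/2$. Alternatively, the inequality $f(w,\theta)>c_1sG(w)$ implies $w\notin Y_{3c_1s}(\theta)$. By Lemma 3.6(2), $J_{3c_1s}(\theta)\ge\mu d$ in that case. This gives (10). ■

The last term of (10) has a converse. It is a set-valued analogue of the principle of one large jump for sums [11].

**Lemma 4.11.** Assume M$_p$, and let $q=\min\{p,2\}$ and $8/s\le\lambda<1$. Then
$$P\{\rho_s\ge\lambda d\}\ge\frac12\min\big\{1,\ sP\{J_{2s}>\lambda D\}\big\}-Cs^{1-q}\Big(\frac\sigma{\lambda\varepsilon}\Big)^q.$$

**Proof.** Let $\pi=P\{J_{2s}>\lambda D\}$ and assume $\pi>0$. Put $\delta=s^{1-q}(\sigma/(\lambda\varepsilon))^q$ and $m=\min\{s,\lceil1/\pi\rceil\}$. Then $\min\{1,s\pi\}\le m\pi\le2$. At least one of the events
$$\mathcal A_k=\{J_{2s}(\theta_k)>\lambda D\},\qquad k\le m,$$
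occurs with probability at least $1-e^{-m\pi}\ge\frac12\min\{1,s\pi\}$.

Enumerate a countable dense subset of $(1-\lambda)K\subset\operatorname{int}K$. On $\mathcal A_k$, by Lemma 3.6(1), this subset has a first point $w_k$ outside $Y_{2s}(\theta_k)$. The point $w_k$ is a measurable function of $\theta_k$, and
$$f(w_k,\theta_k)\ge2s(\varepsilon-F(w_k)).$$
Conditionally on $\theta_k$, Lemma 2.2(1) shows that the inequality
$$\frac1s\sum_{i\ne k}\big(f(w_k,\theta_i)-F(w_k)\big)\ge-\lambda\varepsilon/8$$
fails with probability at most $C\delta$. So the probability that it fails on some $\mathcal A_k$ is at most $Cm\pi\delta\le C\delta$. When it holds, (1) gives
$$F_s(w_k)\ge F(w_k)+2(\varepsilon-F(w_k))-\varepsilon/s-\lambda\varepsilon/8\ge\varepsilon+\lambda\varepsilon/4.$$

Now apply Lemma 2.2(1) at a fixed point where $F<\lambda\varepsilon/8$. It shows that $F_s^*<\lambda\varepsilon/4$ outside an event of probability at most $C\delta$. Then $w_k\notin K_s$, and Lemma 3.6(2) gives $\rho_s\ge\lambda d$. ■

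We can now state the main result.

**Theorem 4.12.** Let $X\subset R^n$, $n\ge2$, be a convex body, let $f(\cdot,\theta)$ be finite and convex on $X$, and assume M$_p$. Put $H(t)=(1-Ce^{-ct^2})_+$ for $t>0$, with suitable constants depending only on $n$ and $p$.

1) If $p>2$, then for $t>0$,
$$\liminf_{s\to\infty}P\{\sqrt s\,|F_s^*-F^*|<t\}\ge H(t/\sigma),$$
$$\liminf_{s\to\infty}P\{\sqrt s\,\Delta(K_s,K)<t\}\ge H(\varepsilon t/(\sigma D)).$$

2) For every $p>1$, the distance $\rho_s$ has the rate $s^{-\gamma(n,p)}$, where
$$\gamma(n,p)=\min\Big\{\frac12,\ \frac{2(p-1)}{2p+n-1}\Big\}.$$
In particular it has the rate $1/\sqrt s$ when $p\ge(n+3)/2$. If $p>(n+3)/2$, then for $t>0$,
$$\liminf_{s\to\infty}P\{\sqrt s\,\rho_s<t\}\ge H(\varepsilon t/(\sigma D)).$$

3) If $p>2$ and $0<\gamma\le1/2$, then $\rho_s$ has the rate $s^{-\gamma}$ if and only if
$$\lim_{t\to\infty}\ \limsup_{r\to\infty}\ r\,P\{J_r>tr^{-\gamma}\}=0.\tag{12}$$

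**Proof.** 1) Use Theorem 4.9 with $\lambda$ a constant multiple of $s^{-1/2}$. Then $u$ is constant, and $\Pi=u^{-p}s^{1-p/2}\to0$.

2) Take $\lambda=ts^{-\gamma}$ in (9), with $\gamma=\gamma(n,p)$. The first term is at most $C\exp(-ct^2\varepsilon^2/\sigma^2)$. The second equals
$$C(\sigma/\varepsilon)^p\,t^{-p-(n-1)/2}\,s^{\,1-p+\gamma(p+(n-1)/2)}.$$
The exponent of $s$ is nonpositive, and it is negative for $p>(n+3)/2$.

3) Let $\lambda=ts^{-\gamma}$ with $t\ge1$. Then $u\ge t\varepsilon/\sigma$, and
$$\lambda^{-\beta}\Pi\le(\sigma/\varepsilon)^ps^{(\beta+2-p)/2}\to0.$$
Hence (10) and (12) imply that $\rho_s$ has the rate $s^{-\gamma}$.

Conversely, for large $s$ Lemma 4.11 gives
$$\min\big\{1,\ sP\{J_{2s}>tDs^{-\gamma}\}\big\}\le2P\{s^\gamma\rho_s\ge td\}+C\sigma^2/(t\varepsilon)^2.$$
If $\rho_s$ has the rate $s^{-\gamma}$, the upper limit in $s$ of the right side tends to zero as $t\to\infty$. For real $r\ge4$ take $s=\lfloor r/2\rfloor$. Since $J_r\le J_{2s}$ and $r\le4s$,
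$$rP\{J_r>2tDr^{-\gamma}\}\le4sP\{J_{2s}>tDs^{-\gamma}\}.$$
This proves (12). ■

**Corollary 4.13.**

1) Assume M$_p$ with $p>2$. Suppose $f(x,\theta)\le M(\theta)$ for all $x\in K$, where $EM^2<\infty$. Then $\rho_s$ has the rate $1/\sqrt s$, whatever the dimension $n$. This covers all uniformly bounded convex objectives.

2) Let $f=f_1+f_2$, where both terms are convex in $x$, $f_1$ satisfies L, and $f_2$ satisfies M$_p$. Then the rates in Theorem 4.12(1) and (2) remain valid, with other functions $H$. Part (3) remains valid with $J_r$ computed for $\tilde f=Ef_1+f_2$.

**Proof.** 1) If $M(\theta)<r\lambda\varepsilon/2$, then $(1-\lambda)K\subset Y_r(\theta)$ by (1), and so $J_r(\theta)\le\lambda D$. Hence, for large $r$,
$$rP\{J_r>tr^{-1/2}\}\le rP\{M\ge t\varepsilon\sqrt r/(2D)\},$$
and the right side tends to zero as $r\to\infty$. Thus (12) holds with $\gamma=1/2$.

2) The function $\tilde f$ is convex, has mean $F$, and satisfies M$_p$. Let $\tilde F_s$ be its empirical mean. By [8], $\delta_s=\sup_X|F_s-\tilde F_s|$ has the rate $1/\sqrt s$. The infima of $F_s$ and $\tilde F_s$ differ by at most $\delta_s$.

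A point that is $\varepsilon$-optimal for one of these two convex functions is $(\varepsilon+2\delta_s)$-optimal for the other. Move it towards a near-minimizer of the latter, as in [6, Theorem 3.11]. This shows that the two $\varepsilon$-optimal sets are within Hausdorff distance $2\delta_s\operatorname{diam}(X)/\varepsilon$. Now apply Theorem 4.12 to $\tilde f$. ■

For $f_2=0$, assumption M$_p$ holds for every $p$. We then recover the rates in statements 1) and 3) of [6, Theorem 4.14] for convex programs.

## 5. Sharpness of the results

In this section $X=B$, the norm is Euclidean, and we use the original coordinates. Let $\xi$ be uniformly distributed on the unit sphere. We use the elementary estimate for spherical caps
$$P\{\langle\xi,x\rangle>1-a\}\le Ca^{(n-1)/2},\qquad x\in B,\ 0<a\le1.\tag{13}$$

**Theorem 5.14.** Let $n\ge2$, $p>1$ and $\varepsilon>0$.

1) For all $\sigma\ge\varepsilon$, $s\ge1$ and $0<\lambda\le1/8$ there is a convex program satisfying M$_p$ with
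$$P\{\rho_s>\lambda D\}\ge c\min\big\{1,\ e^{-Cu^2}+\lambda^{-(n-1)/2}\Pi\big\}.$$
Thus both terms of (9) are needed.

2) For every $\gamma'>\gamma(n,p)$ there is a convex program, independent of $s$ and satisfying M$_p$ for some $\sigma$, for which $\rho_s$ does not have the rate $s^{-\gamma'}$.

**Proof.** 1) It suffices to give one example for each term.

For the first term let $f=(\varepsilon+\sigma\zeta/\|\zeta\|_p)\,x_1$, where $\zeta$ is standard normal and $x_1$ is the first coordinate. Then $K=B\cap\{x_1\le0\}$ and $D=2$. With probability at least $ce^{-Cu^2}$, the coefficient of $x_1$ in $F_s$ is at least $(1+4\lambda)\varepsilon$. In that case $x_1\le-4\lambda/(1+4\lambda)$ on $K_s$, and so $\rho_s>2\lambda$.

For the second term put
$$a=6\lambda,\qquad h=4sa\varepsilon,\qquad\pi=\min\{1/(4s),\ c\sigma^ph^{-p}a^{-(n-1)/2}\}.$$
Let $\chi$ be a Bernoulli variable with mean $\pi$, independent of $\xi$. Define
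$$\phi(x,\theta)=\chi\,\frac ha\,(\langle\xi,x\rangle-1+a)_+,\qquad b=E\phi(e_1,\theta),\qquad f=(\varepsilon-b)|x|+\phi.$$
Note that $b\le\pi h\le a\varepsilon$. By (13), M$_p$ holds if the constant in $\pi$ is small enough. We have $F^*=F_s^*=0$ and $F=\varepsilon$ on the sphere, so $K=B$.

With probability at least $s\pi/2$, some $\chi_k$ equals 1. Then, whenever $\langle\xi_k,x\rangle\ge1-a/2$,
$$F_s(x)\ge\varepsilon(1-a)(1-a/2)+2a\varepsilon>\varepsilon.$$
Hence $\rho_s\ge a/2>\lambda D$. Finally, $s\pi\ge c\min\{1,\lambda^{-(n-1)/2}\Pi\}$.

2) If $p\ge(n+3)/2$, use the first example above, which depends on neither $s$ nor $\lambda$. Otherwise put $q=\min\{p,2\}$. Then $\gamma(n,p)<1-1/q$, and we can choose
$$\gamma(n,p)<\delta<\min\{\gamma',\,1-1/q\}.$$
Let $S$ be independent of $\xi$, with $P\{S>r\}=1/r$ for $r\ge1$. Define
$$f(x,\theta)=S\,(\langle\xi,x\rangle-1+S^{-\delta})_+.$$
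By (13),
$$\sup_xEf^p(x,\theta)\le C\,ES^{\,p(1-\delta)-\delta(n-1)/2}<\infty,$$
since $\delta>\gamma(n,p)$ makes the exponent less than 1. Also by (13), $F$ is Lipschitz with some constant $\kappa\ge1$, because $ES^{1-\delta(n-1)/2}<\infty$. The function $F$ is radial and $F^*=F(0)=0$. It is enough to treat $\varepsilon=F(e_1)$, since other values are obtained by scaling $f$. Then $K=B$.

For $r\ge1$, the event $\kappa r\le S\le2\kappa r$ has probability $1/(2\kappa r)$. On this event, if $\langle\xi,x\rangle\ge1-S^{-\delta}/2$, then
$$f(x,\theta)\ge\kappa rS^{-\delta}/2\ge r(\varepsilon-F(x)).$$
Therefore $J_r\ge(2\kappa r)^{-\delta}/2$ on this event.

Apply Lemma 4.11 with $\lambda=(4\kappa s)^{-\delta}/8$. Its error term tends to zero, because $\delta<1-1/q$. We obtain
$$\liminf_{s\to\infty}P\{\rho_s\ge\lambda d\}\ge1/(8\kappa).$$
Since $\delta<\gamma'$, the rate $s^{-\gamma'}$ is impossible. ■

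The last example shows that $p>2$ cannot be replaced by $p=2$ in the second inequality of Theorem 4.12(1), in Theorem 4.12(3), or in Corollary 4.13(1). It uses random families of caps, as in [7].

**Theorem 5.15.** There is a convex program on the unit disc, with $\varepsilon=1$ and $E\sup_xf^2(x,\theta)<\infty$, for which (12) holds with $\gamma=1/2$ but $\Delta(K_s,K)$ does not have the rate $1/\sqrt s$.

**Proof.** For $j\ge1$ let $m_j=2^{4\cdot8^j}$. Assign pairwise disjoint arcs of the circle to the indices $j$, and choose $m_j$ distinct points $v_{ji}$ inside the $j$-th arc. Take $\lambda_j>0$ so small that $q_j:=4^j\lambda_j^2\le2^{-j}$ and the functions
$$\phi_{ji}(x)=(\langle v_{ji},x\rangle-1+\lambda_j)_+$$
are positive on pairwise disjoint caps of the disc.

With probability $q_j$ an observation has type $j$. It then consists of a uniformly distributed subset $I\subset\{1,\dots,m_j\}$, and
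$$f(x,\theta)=|x|+q_j^{-1}\sum_{i\in I}\phi_{ji}(x).$$
With the remaining probability, $f=|x|$.

Since $\sum_j\lambda_j^2/q_j<\infty$, the supremum of $f$ is square integrable. Condition (12) then follows as in the proof of Corollary 4.13(1). We have $F^*=F_s^*=0$. The function $F=|x|+\frac12\sum_{j,i}\phi_{ji}$ has Lipschitz constant $3/2$, and $F(v_{ji})=1+\lambda_j/2$. Hence $v_{ji}$ lies at distance at least $\lambda_j/3$ from $K$.

Take $s=\lceil8^j/q_j\rceil$. By Markov's inequality, with probability at least $1/2$ the sample has at most $4\cdot8^j$ observations of type $j$. Condition on such a sequence of types. Each index $i$ is then absent from all the corresponding subsets with probability at least $1/m_j$, independently of the other indices. So some index $i$ is absent with probability at least $1-1/e$.

For this index $F_s(v_{ji})=1$, that is, $v_{ji}\in K_s$. Thus, with probability at least $(1-1/e)/2$,
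$$\sqrt s\,\Delta(K_s,K)\ge\sqrt s\,\lambda_j/3\ge2^{j/2}/3.$$
Letting $j\to\infty$ completes the proof. ■
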